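\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

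\title{Speed Limits for Undamped Port-Hamiltonian Descriptor Systems\\
under Switched State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The state feedbacks that preserve the structure of a port-Hamiltonian
descriptor system share one Hamiltonian, so one may switch freely among them.
We ask how fast the system can then be made to decay. We consider real systems
without internal damping that satisfy two rank conditions. If the feedback acts
through at least two ports, the optimal rate is given by a trace formula
governed by the feedthrough, and the trace formula persists under small
damping. If it acts through one port with unrestricted gain, and the
frequencies are nonresonant, the optimal rate is
$\frac1{\nu-1}\sup_{t>0}\frac1t\log\frac1{|h(t)|}$, where $h$ is the normalized
impulse response of the port and $\nu$ is the number of dynamic states. This
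rate can be finite, and no rank condition or matrix inequality decides when it
is. In contrast, a controllable system with positive definite damping and no
feedthrough has no speed limit.
\end{abstract}

{\bf Keywords:} Port-Hamiltonian descriptor system, switched state feedback,
optimal decay rate, feedthrough, lower spectral radius.

{\bf AMS subject classification:} 93B52, 93D23, 93C30, 34A09

\section{Introduction}\label{sec:intro}

The objects of this paper are real port-Hamiltonian (pH) descriptor systems
\begin{equation}\label{sys}
E\dot x=(J-R)x+(G-P)u,\qquad y=(G+P)^Tx+(S+N)u,
\end{equation}
with $E,J,R\in\R^{n\times n}$, $G,P\in\R^{n\times m}$, $S,N\in\R^{m\times m}$ and
\[
E=E^T\ge0,\quad J=-J^T,\quad N=-N^T,\quad
W=W^T=\begin{bmatrix}R&P\\P^T&S\end{bmatrix}\ge0 .
\]
We put $D=S+N$ and $\nu=\rank E$, and assume throughout that $\nu\ge2$. For a
matrix $X$, the columns of $\cS_\infty(X)$ are an orthonormal basis of $\ker X$,
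$X^{(+)}$ is the Moore--Penrose inverse, and $\sym X=\frac12(X+X^T)$.

A state feedback $u=Fx+v$ gives a pH system with the same Hamiltonian
$\mathcal H(x)=\frac12x^TEx$ exactly when
\begin{equation}\label{Wt}
\tilde W=\begin{bmatrix}R-\sym((G-P)F)&P+\frac12F^TD^T\\
P^T+\frac12DF&S\end{bmatrix}\ge0 .
\end{equation}
We call $F$ \emph{admissible} if, in addition, the closed-loop pencil is regular
and of index at most one. Set
\[
B_1=(G-P)D^{(+)}S^{1/2},\qquad B_2=(G-P)\cS_\infty(D),\qquad B=[\,B_1\ \ B_2\,].
\]
Chu and Mehrmann \cite{CM} proved that an admissible, asymptotically stabilizing
$F$ exists if and only if
\begin{align}
&\rank[\,sE-(J-R)\ \ \ B\,]=n\quad\text{for all }s\in i\R,\label{con1}\\
&\rank[\,E\ \ \ (J-R)\cS_\infty(E)\ \ \ B\,]=n.\label{con2}
\end{align}
They also proved that $\tilde W>0$ can be achieved if and only if $S$ and
\begin{equation}\label{M}
M=R+\sym\big((G-P)D^{-1}(G+P)^T\big)
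\end{equation}
are positive definite. Output and derivative feedback are treated in
\cite{CM2,CM3,SZ}. These are existence results, and they leave open how fast the
closed loop can be.

Since $\mathcal H$ is a storage function for all admissible feedbacks, switching
among them preserves passivity. A \emph{switched feedback} is a piecewise
constant function $F(t)$ with admissible values and finitely many jumps in
bounded intervals, across which $Ex$ is continuous. After a congruence we may
assume that $E=\diag(I_\nu,0)$. Let $\xi$ consist of the first $\nu$ entries of
$x$, so that $\mathcal H=\frac12|\xi|^2$. For $v=0$, an admissible $F$ gives an
equation $\dot\xi=A\xi$ with $\sym A\le0$. Let $\cA$ be the set of these matrices
$A$, and let $\Phi(t)$ be the transition matrix of $\xi$ under a switched
feedback. The \emph{optimal decay rate} is
\[
\alpha_*=\sup_{F(\cdot)}\ \liminf_{t\to\infty}\ \frac1t\log\frac1{\|\Phi(t)\|}
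\ \in[0,\infty].
\]
From $\|\Phi\|^\nu\ge\det\Phi$ one gets the elementary bound
\begin{equation}\label{trace}
\alpha_*\le\frac\tau\nu,\qquad \tau:=\sup_{A\in\cA}(-\tr A)\in[0,\infty].
\end{equation}
The feedthrough enters \eqref{Wt} as a restriction on the gain, and it can make
$\tau$ finite. This leads to two questions which, to our knowledge, have not
been studied.
\begin{itemize}
\item[] \textbf{Question 1}: What is the value of $\tau$, and when is
\eqref{trace} an equality?
\item[] \textbf{Question 2}: If the gain is unrestricted, i.e., $\tau=\infty$,
can a controllable system still have a finite optimal rate, and what is it?
\end{itemize}

We mainly consider \emph{undamped} systems, meaning $R=0$ and $P=0$ with
arbitrary $S\ge0$ and $N$, that satisfy \eqref{con1} and
\begin{equation}\label{con3}
\rank[\,E\ \ \ J\cS_\infty(E)\ \ \ B_2\,]=n .
\end{equation}
Condition \eqref{con3} implies \eqref{con2}, coincides with it if $S=0$, and
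holds whenever $sE-J$ is regular and of index at most one. The answers depend on
the number $r$ of usable ports, which is $\rank B$ if $E>0$. For $r\ge2$,
equality holds in \eqref{trace}. For $r=1$ and nonresonant frequencies, the
impulse response $h$ of the port decides. If $\tau<\infty$, equality holds exactly
when $h$ changes sign, and if $\tau=\infty$, then
\begin{equation}\label{formula}
\alpha_*=\frac1{\nu-1}\,\sup_{t>0}\frac1t\log\frac1{|h(t)|}.
\end{equation}

The closest earlier results that we know are the following. Ghisi, Gobbino and
Haraux \cite{GGH} obtained arbitrary decay rates for second order systems with a
pulsating damper that acts on \emph{all} velocities. We use their idea that a
short, strong pulse acts as a projection. Formula \eqref{formula} shows that
their conclusion can fail when there is only one port. It is known that the mean
of the eigenvalues becomes the attainable exponent when noise or rotations can be
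added freely \cite{ACW,CDI}, whereas our feedback is confined to the ports and to
\eqref{Wt}. Bochi and Morris \cite{BM} expressed the lower spectral radius of a
compact set of invertible matrices through an exterior power, and we use their
idea of equalizing singular values. Their formula holds as a lower limit over
perturbations of the set and may fail for the set itself. Here the set is fixed,
and in \eqref{formula} it is unbounded. Finally, the expression
$-\frac1t\log|h(t)|^2$ is familiar as the effective decay rate of a repeatedly
measured quantum state \cite{FNP}, and the fact that commuting generators cease
to commute after a projection was exploited in \cite{Bur}.

Section~\ref{sec:prelim} describes the set $\cA$ and provides the tools for
mixing the modes. Section~\ref{sec:main} treats the two questions, and
Section~\ref{sec:concl} lists the cases that remain open.

\section{Preliminaries}\label{sec:prelim}

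We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius
and nuclear norms. For a subspace $\cP$, the pair $(A,\cP)$ is
\emph{controllable} if no proper $A$-invariant subspace contains $\cP$. A
nonempty set is \emph{homogeneous} if it is invariant under all real scalars. We
use repeatedly that a closed subsemigroup of a compact group is a group.

Any finite piece of a switched feedback can be repeated periodically. Therefore
\begin{equation}\label{finite}
\alpha_*=\sup\Big\{\frac{-\log\|e^{t_lA_l}\cdots e^{t_1A_1}\|}{t_1+\dots+t_l}
\ :\ l\ge1,\ A_i\in\cA,\ t_i>0\Big\}.
\end{equation}
In particular, periodic feedbacks approach $\alpha_*$, and both $\alpha_*$ and
$\tau$ depend only on the closure of $\cA$.

To describe this closure, put $L=(S^{1/2})^{(+)}P^T$. Since $W\ge0$, we have
$P^T=S^{1/2}L$ and $Q:=R-L^TL\ge0$. For pairs $(x,\eta)$, with
$\eta=(\eta_1,\eta_2)$ partitioned like $B$, put $w=Lx+\frac12\eta_1$. Let $\cV$
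be the space of pairs for which
\[
(J-R)x+B\eta=\begin{bmatrix}f\\0\end{bmatrix}\quad\text{with some }f\in\R^\nu ,
\]
and let $\cL$ be the space of the corresponding triples $(\xi,f,w)$. Let $\hA$ be
the convex set of all $A$ for which there is a matrix $V$ with
\begin{equation}\label{hatA}
(\xi,A\xi,V\xi)\in\cL,\qquad \xi^TA\xi+|V\xi|^2\le0\qquad\text{for all }\xi\in\R^\nu.
\end{equation}

\begin{lemma}\label{lem:param}
Suppose that \eqref{con2} holds. There is a family of matrices
$A_\Gamma\in\cA$, indexed by the matrices $\Gamma$ of a fixed size with
$\|\Gamma\|<1$, such that
$\cA\subset\hA\subset\overline{\{A_\Gamma\}}$.
For fixed $\Gamma$, $E$ and $D$, the matrix $A_\Gamma$ depends continuously on
$(J,R,G,P)$.
\end{lemma}

\begin{proof}
Inequality \eqref{Wt} holds if and only if, for some $\tilde L$,
\[
P^T+\tfrac12DF=S^{1/2}\tilde L,\qquad R-\sym((G-P)F)\ge\tilde L^T\tilde L .
\]
We have $\im S\subset\im D$, because $\ker D^T\subset\ker S$. With
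$U_1=2(\tilde L-L)$, the first relation therefore says that
$F=D^{(+)}S^{1/2}U_1+\cS_\infty(D)U_2$ for some $U_2$. The second says that
\[
q(x,\eta):=x^T\big((J-R)x+B\eta\big)+|w|^2
\]
is nonpositive for $\eta=(U_1x,U_2x)$. On $\cV$ we have $q=\xi^Tf+|w|^2$. Hence
$\cA\subset\hA$.

Completing squares gives $q=|a_+|^2-|a_-|^2$, where
\[
a_+=\begin{bmatrix}\frac12\eta_1+(B_1^T+L)x\\ \frac12(\eta_2+B_2^Tx)\end{bmatrix},
\qquad
a_-=\begin{bmatrix}Q^{1/2}x\\(B_1^T+L)x\\ \frac12(\eta_2-B_2^Tx)\end{bmatrix}.
\]
Let $\|\Gamma\|<1$. For $x=0$ the equation $a_+=\Gamma a_-$ forces $\eta=0$, so it
determines $\eta$ as a linear function of $x$. This defines a feedback that
satisfies \eqref{Wt} and is continuous in the data.

The closed loop is regular and of index at most one if $Ex=0$ and
$(x,\eta)\in\cV$ imply $x=0$. For such a pair $q=|w|^2\ge0$, so $a_+$, $a_-$ and
$w$ vanish. This gives $\eta=0$, $Lx=0$, $B^Tx=0$, $Rx=0$, and then
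$\cS_\infty(E)^TJx=0$. Thus $x^T$ annihilates the matrix in \eqref{con2}, and
$x=0$. Let $A_\Gamma$ be the resulting element of $\cA$.

Now let $A,V$ satisfy \eqref{hatA}. Choose a linear map $p:\R^\nu\to\cV$ such that
$p\xi$ has the triple $(\xi,A\xi,V\xi)$, and let $p_0:\R^\nu\to\cV$ be the map
that belongs to $\Gamma=0$. Put $\mathcal N=\ker(a_-\circ p_0)$, and denote the
symmetric bilinear form of $q$ also by $q$. Let $\xi\in\mathcal N$. Then $p_0\xi$
is $q$-orthogonal to every pair. The pair $\delta=p\xi-p_0\xi$ has zero
$\xi$-component, so
\[
0\ge q(p\xi)=q(\delta)=|w(\delta)|^2 .
\]
Hence $w(\delta)=0$, and $\xi$ lies in the kernel of the semidefinite form
$q\circ p$. It follows that
$0=q(p\xi,p\xi')=q(\delta,p\xi')=\frac12f(\delta)^T\xi'$ for all $\xi'$, so
$f(\delta)=0$. We may therefore choose $p$ so that $p=p_0$ on $\mathcal N$.

For $0<\theta<1$ put $p_\theta=\theta p+(1-\theta)p_0$. For fixed $\xi$, the form
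$q$ is convex on $\cV$, so
$q(p_\theta\xi)\le-(1-\theta)|a_-(p_0\xi)|^2$. Thus
$|a_+(p_\theta\xi)|<|a_-(p_\theta\xi)|$ for $\xi\notin\mathcal N$, and both sides
vanish on $\mathcal N$. Consequently $a_+\circ p_\theta=\Gamma(a_-\circ p_\theta)$
for some $\Gamma$ with $\|\Gamma\|<1$, and $A_\Gamma=f\circ p_\theta$ tends to $A$
as $\theta\to1$.
\end{proof}

For undamped systems the space $\cL$ has a simple form.

\begin{lemma}\label{lem:normal}
Let \eqref{sys} be undamped and satisfy \eqref{con1} and \eqref{con3}. Then there
are matrices $J_0=-J_0^T$, $B_0$ and a subspace $\cY\subset\R^\nu$ with
\begin{equation}\label{normal}
\cL=\{(\xi,\ J_0\xi+2B_0w+z,\ w):\ \xi\in\R^\nu,\ w\in\R^m,\ z\in\cY\}.
\end{equation}
With $\cP=\cY+\im B_0$ and $r=\dim\cP$, the following hold.
\begin{itemize}
\item[(i)] The pair $(J_0,\cP)$ is controllable.
\item[(ii)] If $\cY\ne\{0\}$, then $\tau=\infty$. Otherwise $\tau=4\|B_0\|_F^2$.
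\item[(iii)] If $\im K\subset\cP$, $K\cP^\perp=\{0\}$ and $\sym K$ is positive
definite on $\cP$, then $J_0-\varepsilon K\in\hA$ for all small $\varepsilon\ge0$.
\item[(iv)] If $\cP$ is spanned by one unit vector $b$, then
$\hA=\{J_0-kbb^T:k\in\R,\ 0\le k\le\tau\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $Z=\cS_\infty(E)$. By \eqref{con3}, the matrix $Z^T[\,JZ\ \ B_2\,]$ has full
row rank, so $\xi$ and $w=\frac12\eta_1$ can be prescribed freely in $\cV$. This
gives \eqref{normal} with $\cY=\{f:(0,f,0)\in\cL\}$ and a matrix $J_0$ that is
determined up to matrices with range in $\cY$.

If $\xi\perp\cY$, then $[\,\xi^T\ \ 0\,][\,JZ\ \ B_2\,]$ vanishes on the kernel of
$Z^T[\,JZ\ \ B_2\,]$. Hence $\xi$ extends to a vector $x$ with
$x^T[\,JZ\ \ B_2\,]=0$. Then $(x,0)\in\cV$ and $\xi^TJ_0\xi=x^TJx=0$. So the
compression of $J_0$ to $\cY^\perp$ is skew-symmetric, and the remaining freedom
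allows us to make $J_0$ skew-symmetric.

(i) Let $\zeta^HJ_0=s\zeta^H$ with $s\in i\R$ and $\zeta\perp\cP$. The functional
$\zeta^H(s\xi-f)$ vanishes on $\cV$, so $\zeta^H$ extends to a left null vector of
$[\,sE-J\ \ B\,]$. By \eqref{con1}, $\zeta=0$.

(ii) If $b\in\cY$, then $J_0-kbb^T\in\hA$ for all $k\ge0$. If $\cY=\{0\}$, then
$A=J_0+2B_0V$ in \eqref{hatA}, and taking the trace gives
$\|V\|_F^2\le-\tr A\le2\|B_0\|_F\|V\|_F$. Hence $-\tr A\le4\|B_0\|_F^2$, with
equality for the permitted choice $V=-2B_0^T$.

(iii) Write $-K=2B_0V+Y$ with $\im Y\subset\cY$ and $V\cP^\perp=\{0\}$. Then
$-\varepsilon\xi^TK\xi+\varepsilon^2|V\xi|^2\le0$ for all $\xi$ if $\varepsilon$ is
small.

(iv) Each $A\in\hA$ has the form $J_0+bz^T$ with $\sym(bz^T)\le0$, so $z=-kb$ with
$0\le k=-\tr A\le\tau$. The converse follows from the proof of (ii) and convexity.
\end{proof}

For $E=I$ one can take $J_0=J$, $B_0=B_1$ and $\cY=\im B_2$.

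The next lemma equalizes the singular values of an arbitrary matrix in bounded
time. It rests on the following special case of a theorem of San Martin and
Tonelli \cite{ST}: \emph{a subsemigroup of $SL(d,\R)$ that has nonempty interior
and acts transitively on the lines of $\R^d$ is equal to $SL(d,\R)$.} The maximal
rank argument in the proof is standard in geometric control, cf.\ \cite{JS}.

\begin{lemma}\label{lem:mix}
Let $d\ge2$, and let $g_\iota:\R\to\R^{d\times d}$ be a family of real analytic
curves with $g_\iota(0)=I$, and with $\|g_\iota(t)\|\le1$ and
$\det g_\iota(t)\ge0$ for $t\ge0$. Call $g_{\iota_l}(t_l)\cdots g_{\iota_1}(t_1)$ a
\emph{product of duration} $\sum t_i$ if all $t_i>0$ and all factors are
nonsingular. Suppose that
\begin{itemize}
\item[(a)] the only closed homogeneous sets invariant under all products are
$\{0\}$ and $\R^d$;
\item[(b)] the closed subgroup $\cG\subset GL(d,\R)$ generated by the products
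contains $e^{-tbb^T}$, $t\ge0$, for some unit vector $b$.
\end{itemize}
Then there is a $T_0$ such that for every $X\in\R^{d\times d}$ some product $g$ of
duration at most $T_0$ satisfies $\|(gX)^d\|\le|\det X|$.
\end{lemma}

\begin{proof}
\emph{Step 1: the Lie algebra $\fg$ of $\cG$ is $\R^{d\times d}$.}
Let $Y\in\fg$. The components of $Y$ in the eigenspaces of $[bb^T,\cdot\,]$ lie in
$\fg$, and hence $Ybb^T\in\fg$. Therefore $\cW:=\fg b$ equals
$\{z:zb^T\in\fg\}$. This space is $\fg$-invariant, because
$[Y,zb^T]b=Yz-(b^TYb)z$.

Let $g\in\cG$ with $b^Tgb\ne0$. Applying $g^{-1}bb^Tg\in\fg$ to $b$ shows that
$g^{-1}b\in\cW$. Thus $g^{-1}\cW=\fg g^{-1}b\subset\cW$, so $g\cW=\cW$ and
$gb\in\cW$. The orbit of $b$ therefore lies in $\cW\cup b^\perp$, and (a) gives
$\cW=\R^d$. By conjugation, $\fg$ contains $zb^Tg$ for all $z\in\R^d$ and
$g\in\cG$. By (a), the rows $b^Tg$ have no common null vector other than $0$,
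which proves the claim.

\emph{Step 2: the semigroup $\Sigma$ of normalized products
$\hat g=(\det g)^{-1/d}g$ is $SL(d,\R)$.}
Consider all maps
$\varphi(\mathbf t)=\hat g_{\iota_l}(t_l)\cdots\hat g_{\iota_1}(t_1)$. Choose
$\varphi$ and $\mathbf t^0$ so that $d\varphi(\mathbf t^0)$ has the largest possible
rank, and put $\mathfrak m=(\im d\varphi(\mathbf t^0))\varphi(\mathbf t^0)^{-1}$.
If $\psi$ is any such map, then $\psi(\mathbf s)\varphi(\mathbf t)$ cannot have
larger rank, so $\psi^{-1}\partial_i\psi\in\mathfrak m$.

Let $\mathfrak l\subset\mathfrak m$ be the span of all values of all
$\psi^{-1}\partial_i\psi$. Replacing $\psi$ by $\psi\hat g$ shows that
$\mathfrak l$ is normalized by all products, and hence by $\cG$. By Step~1, it is
an ideal of the simple Lie algebra $\mathfrak{sl}(d,\R)$. If it were zero, then by
analyticity all $g_\iota(t)$ would be scalar, contrary to (a). Hence $\varphi$ is a
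submersion at $\mathbf t^0$, and $\Sigma$ has interior points.

For lines $\ell,\ell'$, the open set $(\operatorname{int}\Sigma)^{-1}\ell'$ meets
$\Sigma\ell$, which is dense by (a). So $\Sigma$ is transitive on lines, and
\cite{ST} applies. Multiplying $\varphi$ by $\varphi(\mathbf t^0)^{-1}\in\Sigma$,
we see that
\begin{equation}\label{subm}
\text{some map $\varphi$ is a submersion at a point where its value is $I$.}
\end{equation}

\emph{Step 3: \eqref{subm} implies the assertion.}
By \eqref{subm}, an open neighbourhood of $I$ consists of normalized products of
bounded duration. Its powers exhaust the connected group $SL(d,\R)$, so one of
them contains the compact group $SO(d)$. This gives $T_0$. Write $X=U\Lambda V^T$
with $U,V\in SO(d)$ and $\Lambda$ diagonal, and let $\Theta\in SO(d)$ be a signed
cyclic shift. Choose a product $g=\rho V\Theta U^T$ of duration at most $T_0$,
where necessarily $0<\rho\le1$. Then
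$(gX)^d=\rho^dV(\Theta\Lambda)^dV^T=\pm\rho^d(\det X)I$.
\end{proof}

Suppose that (a) and (b) hold for the curves $e^{tA}$, $A\in\hA$. Taking
$X=e^{TA}$, we obtain from \eqref{finite} that
$\alpha_*\ge-T\tr A/(\nu(T+T_0))$. Letting $T\to\infty$ gives
\begin{equation}\label{crit}
\text{(a) and (b) for the curves }e^{tA},\ A\in\hA
\quad\Longrightarrow\quad\alpha_*=\tau/\nu .
\end{equation}
The last two lemmas serve to verify (a).

\begin{lemma}\label{lem:sphere}
Let $\cK\subset O(d)$ be a closed group with Lie algebra $\fk$, and let $\cP$ be a
subspace with $\dim\cP\ge2$. Suppose that $\fk$ contains all skew-symmetric
matrices with range in $\cP$, and also a matrix $Y$ with $(Y,\cP)$ controllable.
Then $\cK$ is transitive on the unit sphere.
\end{lemma}

\begin{proof}
Let $c\in\cP$ be a unit vector, and let $z$ be orthogonal to $c$ and to $\fk c$.
Then $z\perp\cP$. The rotations of $\cP$ fix $z$, normalize $\fk$, and move $c$ to
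any unit vector of $\cP$. Hence $z\perp\fk\cP$, that is, $\fk z\subset\cP^\perp$.

The algebra $\fk$ also contains every skew-symmetric $X$ with range in
$\cP_t=e^{tY}\cP$. For small $t$ we get $Xz\in\cP_t\cap\cP^\perp=\{0\}$, and so
$z\perp\cP_t$. Controllability gives $z=0$. Thus $\fk c=c^\perp$, and the compact
orbit of $c$ is open in the connected sphere.
\end{proof}

In the situation of Lemma~\ref{lem:normal} with $r=1$, let $b$ be a unit vector
spanning $\cP$, and put
\[
h(t)=b^Te^{tJ_0}b,\qquad \Pi=I-bb^T,\qquad g_0(t)=\Pi e^{tJ_0}|_{b^\perp}.
\]
We call $h$ the \emph{normalized impulse response}. The system is
\emph{nonresonant} if $\nu\le3$, or if $J_0$ has two nonzero eigenvalues with
irrational ratio. Let $\T$ be the closure of $\{e^{tJ_0}:t\ge0\}$, which is a torus.

\begin{lemma}\label{lem:zeno}
Let $r=1$, let the system be nonresonant, and put $J_1=\Pi J_0|_{b^\perp}$. The
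orthogonal maps of $b^\perp$ that lie in the closed semigroup generated by
$g_0(t)$, $t\ge0$, form a group $\cK$. It contains $e^{tJ_1}$ for all $t\in\R$ and
is transitive on the lines of $b^\perp$.
\end{lemma}

\begin{proof}
Let $X$ be in the Lie algebra of $\T$, and put $X_1=\Pi X|_{b^\perp}$. Then
$(\Pi e^{X/j}|_{b^\perp})^j\to e^{X_1}$ as $j\to\infty$. Hence the Lie algebra of
$\cK$ contains all these $X_1$, including $J_1$. With $c=J_0b\in b^\perp$, the pair
$(J_1,c)$ is controllable on $b^\perp$, because $(J_0,b)$ is controllable. For
$\nu=2$ there is only one line, and for $\nu=3$ the matrix $J_1\ne0$ generates
$SO(2)$.

In the remaining case $\dim\T\ge2$, so we can choose $X\notin\R J_0$. Since $X$
commutes with $J_0$ and $b$ is cyclic, $c$ and $c'=Xb$ are linearly independent.
Compressing the equation $J_0X=XJ_0$ to $b^\perp$ gives
\[
[J_1,X_1]=cc'^T-c'c^T .
\]
Now apply Lemma~\ref{lem:sphere} to $J_1$ and the span of $c$ and $c'$.
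\end{proof}

\section{Main Results}\label{sec:main}

We first treat Question 1. The value of $\tau$ is given by
Lemma~\ref{lem:normal}(ii).

\begin{theorem}\label{thm:trace}
Let \eqref{sys} be undamped and satisfy \eqref{con1} and \eqref{con3}.
\begin{itemize}
\item[(i)] If $r\ge2$, then $\alpha_*=\tau/\nu$.
\item[(ii)] If $r=1$, the system is nonresonant and $h$ takes a negative value,
then $\alpha_*=\tau/\nu$.
\item[(iii)] If $r=1$, $h\ge0$ and $\tau<\infty$, then $\alpha_*<\tau/\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the closed semigroup generated by $e^{tA}$, $A\in\hA$,
$t\ge0$. It contains $\T$. For $K$ as in Lemma~\ref{lem:normal}(iii),
\[
\big(e^{t(J_0-\varepsilon K)/j}e^{-tJ_0/j}\big)^j\to e^{-t\varepsilon K}
\qquad(j\to\infty).
\]
By continuity, $\mathcal M$ contains $e^{-K}$ whenever $\im K\subset\cP$,
$K\cP^\perp=\{0\}$ and $\sym K\ge0$. In particular (b) holds. By \eqref{crit}, it
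remains to verify (a) in cases (i) and (ii).

(i) The group $\mathcal M\cap O(\nu)$ satisfies the assumptions of
Lemma~\ref{lem:sphere} with $Y=J_0$.

(ii) Let $\cO\ne\{0\}$ be closed, homogeneous and $\mathcal M$-invariant. Note that
$\Pi=\lim_{t\to\infty}e^{-tbb^T}\in\mathcal M$. The line $\R b$ is not
$\T$-invariant, so $\Pi\cO\ne\{0\}$. Lemma~\ref{lem:zeno} gives
$b^\perp\subset\cO$, and hence $(e^{tJ_0}b)^\perp\subset\cO$ for all $t$. For $z$
near $b$, the function $z^Te^{tJ_0}b$ takes both signs and so has a zero. Thus
$\cO$ contains a neighbourhood of $b$. Applying $e^{-tbb^T}$ and rescaling, we
obtain every $z$ with $b^Tz\ne0$. Hence $\cO=\R^\nu$.

(iii) By Lemma~\ref{lem:normal}(iv), a switched feedback gives
$\dot\xi=(J_0-k(t)bb^T)\xi$ with $0\le k\le\tau$. Put $\zeta(t)=\Phi(t)^{-T}b$.
Since $\|\Phi\|^{\nu-1}\ge\det\Phi\,\|\Phi^{-1}\|$, we have
\begin{equation}\label{adjoint}
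\dot\zeta=(J_0+kbb^T)\zeta,\qquad
\|\Phi(t)\|^{\nu-1}\ge|\zeta(t)|\exp\Big(-\int_0^tk\Big).
\end{equation}

By controllability, $h(t)=\sum_{j=1}^\nu\mu_je^{i\omega_jt}$ with distinct real
$\omega_j$, $\mu_j>0$ and $\sum\mu_j=1$. Since $0\le h\le1$, the mean value $\mu$
of $h$ is at least that of $h^2$, so $\mu\ge\sum\mu_j^2\ge1/\nu$. The Laplace
transform $\hat h(\lambda)=\sum\mu_j\lambda/(\lambda^2+\omega_j^2)$ satisfies
$\mu/\lambda<\hat h(\lambda)\le1/\lambda$ for $\lambda>0$. Hence
$\hat h(\lambda)=1/\tau$ for some $\lambda>\tau/\nu$. Put
\[
\ell^T=b^T(\lambda I-J_0)^{-1}=\int_0^\infty e^{-\lambda t}b^Te^{tJ_0}\,dt .
\]
The closed convex cone generated by $\T b$ is invariant under $\T$ and, since
$h\ge0$, under $bb^T$. It therefore contains $\zeta(t)$. By $h\ge0$ and
controllability, $\ell^T$ is positive on the compact set $\T b$, so
$|z|\le C\ell^Tz$ on the cone for some $C$. It follows that
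\[
\ell^T\dot\zeta=\lambda\ell^T\zeta-(1-k/\tau)\,b^T\zeta
\ge\big(\lambda-C(1-k/\tau)\big)\ell^T\zeta .
\]
Let $(1-\varepsilon)\tau$ be the mean of $k$ on $[0,t]$, and put
$\alpha=-\frac1t\log\|\Phi(t)\|$. The determinant bound and \eqref{adjoint} give
\[
\nu\alpha\le(1-\varepsilon)\tau,\qquad
(\nu-1)\alpha\le\tau-\lambda+C\varepsilon+O(1/t),
\]
uniformly in the feedback. Because $\tau-\lambda<(\nu-1)\tau/\nu$, these two
inequalities keep $\alpha$ a fixed distance below $\tau/\nu$ for large $t$.
\end{proof}

If $r=1$ and $\nu$ is even, then no $\omega_j$ vanishes, so $h$ has mean zero and
takes negative values. If $E>0$ and $D$ is nonsingular, then
$r=\rank(GD^{-1}S)$. Since $D^{-1}SD^{-T}=\sym D^{-1}$, cases (i) and (ii) then read
\[
\alpha_*=\frac4n\,\tr\big(E^{-1}GD^{-1}G^T\big).
\]

The equality survives small damping, and its value then involves the matrix
\eqref{M} that decides strict passivity.

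\begin{theorem}\label{thm:light}
Fix a system as in Theorem~\ref{thm:trace}(i) or (ii). Every pH system with the
same $E$ and $D$, and with $(J,R,G,P)$ sufficiently close to the given
coefficients, satisfies $\alpha_*=\tau/\nu$. If $E=I$ and $S>0$, this means
\[
\alpha_*=\frac1n\Big(\tr M+\|B_1\|_F^2+2\|M^{1/2}B_1\|_*\Big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:param}, conditions (a) and (b) also hold for the curves
$e^{tA_\Gamma}$ of the fixed system. So \eqref{subm} holds for a map $\varphi$ built
from finitely many $A_\Gamma$. A small perturbation preserves \eqref{con2} and
changes these matrices only slightly. By the implicit function theorem it
preserves \eqref{subm}. Step~3 of Lemma~\ref{lem:mix} and the argument for
\eqref{crit} then give $\alpha_*=\tau/\nu$.

If $E=I$ and $S>0$, then $B_2$ is void and $|a_-|^2=x^TMx$ in the proof of
Lemma~\ref{lem:param}. Hence $\cA$ consists of the matrices
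\[
A=J-R+2B_1(\Gamma M^{1/2}-B_1^T-L),\qquad\Gamma\in\R^{m\times n},\ \|\Gamma\|\le1 .
\]
For these, $-\tr A=\tr M+\|B_1\|_F^2-2\tr(\Gamma M^{1/2}B_1)$. Maximizing over
$\Gamma$ gives the formula.
\end{proof}

We turn to Question 2. By Theorem~\ref{thm:trace}(i), only $r=1$ can produce a
finite rate in our class when $\tau=\infty$. Define
\[
\gamma=\sup_{t>0}\frac1t\log\frac1{|h(t)|}\in(0,\infty],
\]
with $\gamma=\infty$ if $h$ has a zero.

\begin{theorem}\label{thm:one}
Let \eqref{sys} be undamped, satisfy \eqref{con1} and \eqref{con3}, and have
$r=1$. Then every switched feedback satisfies
$\|\Phi(t)\|\ge e^{-\gamma t/(\nu-1)}$ for all $t>0$. If moreover $\tau=\infty$ and
the system is nonresonant, then
\[
\alpha_*=\frac{\gamma}{\nu-1}.
\]
\end{theorem}

\begin{proof}
For the first assertion we may assume $\gamma<\infty$, so that
$h(t)\ge e^{-\gamma t}$ for $t\ge0$. The relations \eqref{adjoint} hold for any
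$\tau$, and $\phi=b^T\zeta$ solves
\begin{equation}\label{volterra}
\phi(t)=h(t)+\int_0^th(t-s)k(s)\phi(s)\,ds .
\end{equation}
No term of the Neumann series increases when $h$ is replaced by $e^{-\gamma t}$.
The solution for that kernel is $\exp(-\gamma t+\int_0^tk)$, which is therefore a
lower bound for $|\zeta(t)|$. Now \eqref{adjoint} gives
$\|\Phi(t)\|^{\nu-1}\ge e^{-\gamma t}$.

Next let $\tau=\infty$, and let the system be nonresonant. If $h$ takes a negative
value, then $\gamma=\infty$, and $\alpha_*=\infty$ by Theorem~\ref{thm:trace}(ii).
So let $h\ge0$. Then $\nu$ is odd, and $d=\nu-1\ge2$. We apply
Lemma~\ref{lem:mix} on $b^\perp$ to the single curve $g_0$. By Cramer's rule,
\[
\det g_0(t)=\det(e^{tJ_0})\;b^Te^{-tJ_0}b=h(t)\ge0 .
\]
The zeros of $h$ are isolated, so every $g_0(t)$ is a limit of nonsingular ones.
Condition (a) thus follows from Lemma~\ref{lem:zeno}. That lemma also gives
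$e^{-sJ_1}\in\cG$. With $c=J_0b\ne0$, Taylor expansion yields
\[
e^{-sJ_1}g_0(s)=I-\tfrac12s^2cc^T+O(s^3).
\]
For $s=\sqrt{2t/j}$, the $j$-th power of this matrix tends to $e^{-tcc^T}$ as
$j\to\infty$. This proves (b).

Fix $t>0$ and $j\ge1$, and take $X=g_0(t)^j$. Lemma~\ref{lem:mix} gives a product
$g$ of duration at most $T_0$ with $\|(gX)^d\|\le h(t)^j$. Since $\tau=\infty$, we
may use the pulses $\exp((J_0-l^2bb^T)/l)$, which have duration $1/l$ and tend to
$\Pi$ as $l\to\infty$. Hence $(gX)^d\Pi$ is a limit of transition matrices whose
durations tend to a positive number not exceeding $d(jt+T_0)$. By \eqref{finite},
\[
\alpha_*\ge\frac{j\log(1/h(t))}{d\,(jt+T_0)} .
\]
Let $j\to\infty$, and take the supremum over $t$.
\end{proof}

For example, take two free masses $m_1,m_2$ joined by a spring. Let $u$ be a
force on the first mass and $y$ its velocity. Here $\nu=3$, $D=0$ and
$h(t)=(m_1+m_2\cos\omega t)/(m_1+m_2)$, where $\omega$ is the natural frequency.
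Arbitrarily fast decay is therefore possible if and only if $m_1\le m_2$.

In general there is no criterion of the kind \eqref{con1}--\eqref{M} for
$\alpha_*=\infty$. By the Tarski--Seidenberg theorem, finitely many rank
conditions and matrix inequalities, also with quantifiers over parameters such as
$s$, define a semialgebraic set. Put
$\Omega=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

\begin{corollary}\label{cor:dioph}
Consider the undamped system with $E=I_5$, $D=0$,
\[
J=\diag(0,\Omega,\omega\Omega),\qquad
G=[\,2^{-1/2}\ \ \tfrac12\ \ 0\ \ \tfrac12\ \ 0\,]^T,
\]
where $\omega>1$ is irrational. For odd $j\ge1$, let $\delta_j$ be the distance
from $j\omega$ to the odd integers. Then $\alpha_*=\infty$ if and only if
$\sup_j\frac1j\log(1/\delta_j)=\infty$. Consequently, for $n=5$ and $m=1$, the set
of pH systems with $\alpha_*=\infty$ is not semialgebraic.
\end{corollary}

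\begin{proof}
Theorem~\ref{thm:one} applies, and
$2h(\pi s)=\cos^2(\pi s/2)+\cos^2(\pi\omega s/2)>0$. The number $|\cos(\pi s/2)|$
lies between $1$ and $\pi/2$ times the distance from $s$ to the odd integers.
Hence $2h(\pi j)\le\pi^2\delta_j^2/4$. If $j$ is the odd integer nearest to $s>0$,
then
\[
\delta_j\le|\cos(\pi\omega s/2)|+\omega|\cos(\pi s/2)|
\le\sqrt{2(1+\omega^2)h(\pi s)} .
\]
This proves the equivalence. The condition fails for quadratic irrationals, by
Liouville's inequality. It holds on a dense $G_\delta$ set, by Baire's theorem,
because quotients of odd integers are dense. A dense subset of $(1,\infty)$ with
dense complement is not semialgebraic.
\end{proof}

Nonresonance cannot be omitted from Theorems~\ref{thm:trace}(ii) and
\ref{thm:one}.

\begin{proposition}\label{prop:res}
Consider the undamped system with $E=I_4$, $D=0$, $J=\diag(\Omega,\omega\Omega)$
and $G=b=e_1\cos\beta+e_3\sin\beta$, where $0<\beta<\pi/2$. If $\omega$ is
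irrational, then $\alpha_*=\infty$. If $\omega=3$, then $\alpha_*=O(\beta)$ as
$\beta\to0$, although $h$ changes sign.
\end{proposition}

\begin{proof}
The first claim follows from Theorem~\ref{thm:trace}(ii). Let $\omega=3$. The
second exterior power $\Psi=\wedge^2\Phi$ satisfies
$\dot\Psi=(\mathbf J-kI+k\,{\wedge^2\Pi})\Psi$, where
$e^{t\mathbf J}=\wedge^2e^{tJ}$. Put $H(t)=\wedge^2g_0(t)$. By iterated variation
of constants, the compression of $\Psi(T)$ to $\wedge^2b^\perp$ is
\begin{equation}\label{dyson}
e^{-\int_0^Tk}\sum_{l\ge0}\ \int_{0<s_1<\dots<s_l<T}
k(s_1)\cdots k(s_l)\,H(T-s_l)\cdots H(s_2-s_1)H(s_1)\,ds .
\end{equation}
The weights in this expression are nonnegative and have total mass one.

For $\beta=0$ we have $H(t)=\diag(1,\cos t\;e^{3t\Omega})$ in the basis
$e_3\wedge e_4$, $e_2\wedge e_3$, $e_2\wedge e_4$. Continue this basis
analytically in $\beta$ to an orthonormal basis of $\wedge^2b^\perp$ whose first
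vector spans the kernel of the skew-symmetric matrix $H'(0)$. The matrix
$e^{-tH'(0)}H(t)$ is analytic in $(t,\beta)$ and equals $I+O(t^2)$ for each
$\beta$. Therefore
\[
e^{-tH'(0)}H(t)=\diag(1,\cos t,\cos t)+O(\beta t^2),\qquad|t|\le\pi/2 .
\]
On this interval $0\le\cos t\le1-4t^2/\pi^2$, and $e^{tH'(0)}$ is a rotation about
the first axis. So for small $\beta$, the matrix $H(t)$ maps the cone
$z_1\ge(z_2^2+z_3^2)^{1/2}$ into itself, and on this cone
$(H(t)z)_1\ge e^{-C\beta|t|}z_1$ with a constant $C$. Both statements extend to
all $t\ge0$, because $e^{\pi J}=-I$ makes $H$ periodic with period $\pi$. Now
\eqref{dyson} gives $\|\Phi(T)\|^2\ge\|\Psi(T)\|\ge e^{-C\beta T}$.
\end{proof}

Unlike the limit imposed by the feedthrough, the limit \eqref{formula} is
destroyed by damping. For instance, if $E>0$ and $D=0$, the next theorem applies
as soon as $R=0$ is replaced by $\varepsilon E$ with $\varepsilon>0$.

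\begin{theorem}\label{thm:damped}
Let $S=0$, $R>0$ and $\rank[\,sE-(J-R)\ \ B\,]=n$ for all $s\in\C$. Then
$\alpha_*=\infty$.
\end{theorem}

\begin{proof}
Since $R>0$, condition \eqref{con2} holds, $F=0$ is admissible, and its matrix $A$
satisfies $\sym A<0$. As in Lemma~\ref{lem:normal}, there is a subspace $\cY$ with
$(A,\cY)$ controllable such that $\hA$ consists of all $A+Y$ with
$\im Y\subset\cY$ and $\sym(A+Y)\le0$. Fix a unit vector $b\in\cY$. Heymann's lemma
\cite{Hey} states that $(A+Y,b)$ is controllable for some $Y$ with range in $\cY$.
As this is the nonvanishing of a polynomial, $Y$ can be taken arbitrarily small.
So we may assume that $(A,b)$ is controllable. The matrices $A-kbb^T$, $k\ge0$,
show that $\tau=\infty$ and that (b) holds. By \eqref{crit}, it remains to prove (a).

Put $\xi_s=\adj(sI-A)b$. By controllability, $\xi_s\ne0$, and every eigenvector of
a matrix $A+bp^T$ for the eigenvalue $s$ is a multiple of $\xi_s$. For $s\le0$
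choose $p$ with $p^T\xi_s=\det(sI-A)$, so that $A_{(s)}=A+bp^T$ satisfies
$A_{(s)}\xi_s=s\xi_s$. The form $-z^TA_{(s)}z$ is positive definite on $b^\perp$ and
has the value $-s|\xi_s|^2$ at $\xi_s$. If $b^T\xi_s\ne0$, choose $p^T$ on
$b^\perp$ so that $\xi_s$ is orthogonal to $b^\perp$ for this form. If
$b^T\xi_s=0$, which forces $s<0$, subtract a large multiple of $b$ from $p$. Then
$\sym A_{(s)}<0$ for $s<0$, while $\sym A_{(0)}\le0$ has the kernel $\R\xi_0$.

It follows that $0$ is a simple eigenvalue of $A_{(0)}$ and that all the others
have negative real part. For small $k>0$, the matrix $A'=A_{(0)}-kbb^T$ therefore
has a simple real eigenvalue $s'<0$ strictly to the right of all the others. For
large $k$, the matrix $A''=A_{(0)}-kbb^T$ has a simple real eigenvalue $s''<0$
strictly to the left of all the others.

Let $\cO\ne\{0\}$ be closed, homogeneous and invariant. We claim that
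\begin{equation}\label{interior}
0\ne z\in\cO,\ s<0\quad\Longrightarrow\quad e^{A_{(s)}}z\in\operatorname{int}\cO .
\end{equation}
Indeed, small continuous inputs $u$ steer $\dot\xi=A_{(s)}\xi+bu$ in unit time
from $z$ to all points near $e^{A_{(s)}}z$. Each of these trajectories solves
$\dot\xi=(A_{(s)}+bp(t)^T)\xi$ with the small function $p=u\xi/|\xi|^2$. The
coefficient matrix lies in $\hA$ and can be approximated by piecewise constant
ones, so the trajectory stays in $\cO$.

By \eqref{interior}, $\cO$ contains a vector with a nonzero component along the
dominant eigenvector of $A'$. Applying $e^{t(A'-s'I)}$ and letting $t\to\infty$
gives $\xi_{s'}\in\cO$. The set $\{s<0:\xi_s\in\cO\}$ is closed in $(-\infty,0)$,
and it is open by \eqref{interior}. It therefore contains $s''$, and
$\xi_{s''}\in\operatorname{int}\cO$. Finally, $e^{-tA''}$ moves every line outside
one hyperplane towards $\R\xi_{s''}$, and hence into $\cO$. So all these lines lie
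in $\cO$, and $\cO=\R^\nu$.
\end{proof}

Theorem~\ref{thm:damped} needs the state, and it fails for output feedback that
satisfies \eqref{Wt}. To see this, let $E=I$, $J=0$, $D=0$, $R>0$, and let $G=b$ be
a unit vector. Such output feedbacks give $\dot x=-(R_0+k(t)bb^T)x$ with $k\ge0$,
where $R_0=R-bb^T/(b^TR^{-1}b)\ge0$. Equation \eqref{volterra} holds with the
kernel $b^Te^{tR_0}b\ge1$, and the same argument gives
$\|\Phi(t)\|^{n-1}\ge e^{-t\tr R_0}$. Thus these feedbacks cannot exceed the rate
$\tr R/(n-1)$, while state feedback exceeds every rate if $(R,b)$ is controllable.

\section{Conclusions and Future Work}\label{sec:concl}

For undamped pH descriptor systems that satisfy \eqref{con1} and \eqref{con3}, we
have determined the optimal decay rate under switched structure-preserving state
feedback in the following cases: at least two ports; one nonresonant port with
unrestricted gain; and one nonresonant port whose impulse response changes sign.
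Finite rates arise from the feedthrough, from a positive impulse response, and
from resonance.

For one port we have only upper bounds in the resonant case, and in the case
$h\ge0$ with $\tau<\infty$. We have not determined the rate for strongly damped
systems with $S>0$, or for undamped systems that satisfy \eqref{con2} but not
\eqref{con3}. Our proofs also give no estimate of the mixing time $T_0$, which
would be needed to bound the period of a nearly optimal feedback.

\begin{thebibliography}{99}

\bibitem{ACW} L.~Arnold, H.~Crauel and V.~Wihstutz, Stabilization of linear
systems by noise, \emph{SIAM J. Control Optim.} 21 (1983), 451--461.

\bibitem{BM} J.~Bochi and I.~D.~Morris, Continuity properties of the lower
spectral radius, \emph{Proc. London Math. Soc.} 110 (2015), 477--509.

\bibitem{Bur} D.~Burgarth, P.~Facchi, V.~Giovannetti, H.~Nakazato, S.~Pascazio and
K.~Yuasa, Exponential rise of dynamical complexity in quantum computing through
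projections, \emph{Nature Commun.} 5 (2014), 5173.

\bibitem{CM} D.~Chu and V.~Mehrmann, Asymptotic stability and strict passivity of
port-Hamiltonian descriptor systems via state feedback, arXiv:2406.08994.

\bibitem{CM2} D.~Chu and V.~Mehrmann, Stabilization of linear port-Hamiltonian
descriptor systems via output feedback, arXiv:2403.18967.

\bibitem{CM3} D.~Chu and V.~Mehrmann, Regularization of port-Hamiltonian
descriptor systems, arXiv:2509.02715.

\bibitem{CDI} H.~Crauel, T.~Damm and A.~Ilchmann, Stabilization of linear systems
by rotation, \emph{J. Differential Equations} 234 (2007), 412--438.

\bibitem{FNP} P.~Facchi, H.~Nakazato and S.~Pascazio, From the quantum Zeno to the
inverse quantum Zeno effect, \emph{Phys. Rev. Lett.} 86 (2001), 2699--2703.

\bibitem{GGH} M.~Ghisi, M.~Gobbino and A.~Haraux, The remarkable effectiveness of
time-dependent damping terms for second order evolution equations,
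\emph{SIAM J. Control Optim.} 54 (2016), 1266--1294.

\bibitem{Hey} M.~Heymann, Comments on ``On pole assignment in multi-input
controllable linear systems'', \emph{IEEE Trans. Automat. Control} 13 (1968),
748--749.

\bibitem{JS} V.~Jurdjevic and H.~J.~Sussmann, Control systems on Lie groups,
\emph{J. Differential Equations} 12 (1972), 313--329.

\bibitem{ST} L.~A.~B.~San Martin and P.~A.~Tonelli, Semigroup actions on
homogeneous spaces, \emph{Semigroup Forum} 50 (1995), 59--88.

\bibitem{SZ} S.~Shi and J.~Zhang, Coefficient-level output-feedback stabilization
of linear port-Hamiltonian descriptor systems, arXiv:2512.23203.

\end{thebibliography}

\end{document}
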